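# Easy to Explain Everywhere: On the Models That Stay Interpretable in Every Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is easy to explain can become hard to explain once its counterfactuals must pass an out-of-distribution (OOD) detector, even if the detector is itself easy to explain. Existing results examine this effect for one pair of model classes at a time. We ask which models avoid it for *every* detector, and which detectors avoid it for *every* model. For minimum contrastive explanations, and under a mild closure condition, we answer both questions exactly and without complexity assumptions. The models are those for which both the function and its negation convert efficiently to DNF. Up to quasipolynomial size, they are therefore decision trees. The detectors are those that convert efficiently to DNF. We then require the other component to be explainable in polynomial time. Under a non-uniform Exponential Time Hypothesis, we obtain a dichotomy for all families of perceptrons. Under an obfuscation assumption, polynomial DNF size remains necessary for arbitrary classes.

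## 1 Introduction

Barceló et al. [4] proposed calling a class of models interpretable when its explanations can be computed efficiently. By this standard, decision trees, decision diagrams and linear classifiers all admit easy contrastive explanations. Amir, Bassan and Katz [1] added a *context indicator* $\pi$, a second classifier that decides which inputs an explanation may use. They showed that, under mild conditions, the resulting *aligned* query is at least as hard as explaining either classifier alone. It can also be harder: two perceptrons already make it NP-complete.

**The Portability Question.** The designer of a model often does not know where it will be deployed, or which detector will accompany it. We call a class of models *portable* if it can be explained in any context, given only a procedure that explains the context indicator. Portability of a class of detectors is defined symmetrically. Thus, for a portable class, the lower bound of [1] is attained whatever the other component is.

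Decision trees are portable, since their leaves can be examined one at a time. We prove that a variant of this method is the only one available: every procedure that achieves portability can be turned into a compiler to DNF. This singles out decision trees, up to quasipolynomial size, by a property that mentions no particular representation.

**A Running Example.** Let $f$ be the majority vote on $4m$ features, accepting when at least $2m$ are 1. For a 3-CNF $\varphi$ on $m$ variables, define a detector $\pi_\varphi$ as follows. It accepts every input whose weight differs from $2m$. Among inputs of weight $2m$, it accepts those of the form $(a,\bar a,a,\bar a)$ with $\varphi(a)=1$.

Both classifiers are easy to explain (Proposition 1). Yet the all-zero input has an in-context counterfactual within distance $2m$ exactly when $\varphi$ is satisfiable. The detector hides a hard problem along the decision boundary of $f$. Our results determine which boundaries leave room to do so.

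**Paper Structure.** Sec. 2 gives background, and Sec. 3 defines portability. Sec. 4 contains the unconditional characterizations. Sec. 5 restricts the other component to be interpretable. Secs. 6–8 cover related work, conclusions and limitations. Complete proofs appear in the appendix.

## 2 Preliminaries

### Domain

Inputs lie in $\{0,1\}^n$. We write $d$ for Hamming distance, and $B(x,k)$ for the ball of radius $k$ around $x$. A *subcube* is obtained by fixing some features. A DNF for $h$ is a list of subcubes whose union is $h^{-1}(1)$.

### Models

A *class* is a set of strings, each encoding a Boolean function. An encoding $h$ specifies its number $n$ of features and has length $|h|\ge\max(n,2)$. Algorithms need only be correct on members of the class.

For $b\in\{0,1\}$, let $h^b(z,t)$ equal $h(z)$ if $t=0$, and $b$ if $t=1$. A class is *guardable* if an encoding of $h^b$ in the class can be computed from $h$ in polynomial time. Decision trees, free binary decision diagrams (FBDDs), perceptrons and multi-layer perceptrons are guardable. Any class becomes guardable if its members may be preceded by a list of such guards.

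### Explainability Queries

A set of features is a *contrastive reason* for $f(x)$ if changing some of them can change the prediction. We study the aligned query of [1].

> **MCR (Minimum Change Required).**
> **Input:** A model $f$, a context indicator $\pi$, an input $x$, and an integer $k\le n$.
> **Output:** *Yes* if some $z\in B(x,k)$ has $\pi(z)=1$ and $f(z)\ne f(x)$, and *No* otherwise.

We write $\mathrm{MCR}(\mathcal C_M,\mathcal C_\pi)$ when $f\in\mathcal C_M$ and $\pi\in\mathcal C_\pi$.

A *cell* is a set $Q=K\cap B(y,r)$, given by a subcube $K$, a *center* $y\in K$, and a radius $0\le r\le n$. Singletons are cells. A nonempty intersection of a cell with a subcube is again a cell: move the center to the nearest point of the smaller subcube, and reduce the radius accordingly.

An *explainer* receives $h$ and a cell $Q$, and returns the set of values $h(Q)$. Equivalently, it returns $h(y)$ and answers the context-free MCR query at $y$, with the features fixed by $K$ held immutable. A class is *interpretable* if it has a polynomial-time explainer. Decision trees, FBDDs and perceptrons are interpretable, since they are closed under fixing features and have polynomial-time MCR [4].

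## 3 Portable Models and Contexts

**Definition 1.** An interpretable class $\mathcal C$ is *portable as a class of models* if, for every class $\mathcal D$, the problem $\mathrm{MCR}(\mathcal C,\mathcal D)$ is solvable in polynomial time with an explainer for $\mathcal D$ as an oracle. It is *portable as a class of contexts* if the same holds for $\mathrm{MCR}(\mathcal D,\mathcal C)$.

We call $\mathcal D$ the *partner* class. The algorithm may depend on $\mathcal D$, and it sees the encodings of both classifiers. The oracle may answer arbitrarily on strings outside $\mathcal D$.

**Definition 2.** An interpretable class is *P-portable*, in either role, if the corresponding problem is in PTIME for every interpretable partner class.

Portability implies P-portability. The running example shows that even one simple function per dimension can fail both.

**Proposition 1.** *The detectors $\pi_\varphi$ form an interpretable class, and MCR for majority votes with these detectors is NP-complete.*

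## 4 The Structure of Portable Classes

### A General Characterization

**Theorem 1.** *An interpretable, guardable class is portable as a class of models if and only if DNFs for both $f$ and $\neg f$ can be computed from each member $f$ in polynomial time.*

**Theorem 2.** *An interpretable, guardable class is portable as a class of contexts if and only if a DNF for each member can be computed in polynomial time.*

*Proof sketch.* Given the DNFs, one explainer call per term suffices.

Conversely, let $T$ be the set of inputs that our classifier permits as counterfactuals. Consider a partner that is 1 exactly outside $T\cap B(x,k)$. To answer *No*, an algorithm must rule out a single exception at each point of this set. Its queries therefore cover the set by cells contained in it.

A small cover by cells does not immediately give a small DNF, because one ball can require exponentially many terms. We overcome this by explaining two *antipodal* inputs. A cell that reaches the boundary of $B(x,k)$ yields a subcube whose near side lies in $T$. A cell for the antipodal input yields a subcube whose far side lies in $T$. The intersection of these subcubes lies entirely in $T$. Covers of size $q$ thus give a DNF with at most $(n+1)q^2$ terms.

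### Model-Specific Consequences

Ehrenfeucht and Haussler [13] showed that if $f$ and $\neg f$ have DNFs with $N$ terms in total, then $f$ has a decision tree of size $2^{O(\log n\,\log^2N)}$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *In a guardable portable class of models, each member $f$ has a decision tree of size $2^{O(\log^3|f|)}$. The same holds for a guardable portable class of contexts that is closed under polynomial-time negation.*

The last condition is the *symmetric constructibility* of [1]. The bound cannot be made polynomial. Pairs of complementary DNFs form a guardable portable class, and some of these functions require trees of size $2^{\Omega(\log^2N)}$ [16].

The full classes of FBDDs and perceptrons are portable in neither role. They contain parity and majority, respectively, and both functions require exponentially many terms.

## 5 “P-Portability”: When the Partner Is Also Interpretable

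The partner constructed for Theorems 1 and 2 need not be efficiently computable. If the partner must be interpretable, the aligned query lies in NP, so a lower bound needs a complexity assumption.

### Model-Specific Results

We use the Exponential Time Hypothesis in the following non-uniform form.

> **ETH.** For some $\delta>0$ and all sufficiently large $m$, satisfiability of 3-CNFs on $m$ variables requires circuits of size at least $2^{\delta m}$.

**Theorem 3.** *Assume ETH.*

*(a) In a P-portable class of models, each prediction $f(x)$ has at most $|f|^{O(1)}$ subset-minimal contrastive reasons.*

*(b) Let $\mathcal C$ be any class of perceptrons in the model role, or any guardable class of perceptrons in the context role. The following are equivalent:*

1. *$\mathcal C$ is portable;*
2. *$\mathcal C$ is P-portable;*
3. *members of $\mathcal C$ can be converted to decision trees in polynomial time.*

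*Proof sketch.* If a cell inside $T\cap B(x,k)$ contains a minimal counterfactual at distance $k$, that point is its center. A partner can therefore hide a solution among these points and still answer explanation queries quickly. Superpolynomially many such points leave room for a formula with superlogarithmically many variables. For perceptrons, the number of minimal points also bounds the size of a decision tree.

### General Classes

A *virtual grey-box (VGB) obfuscator* [6, 7] is a probabilistic polynomial-time algorithm $\mathcal O$ that maps each circuit to an equivalent circuit. We use the following consequence of its security definition. For every polynomial-size circuit family $A$, there is a computationally unbounded randomized simulator $S$, making polynomially many oracle queries, such that
$$\bigl|\Pr[A(\mathcal O(\Gamma))=1]-\Pr[S^\Gamma(1^\lambda)=1]\bigr|\le\tfrac13$$
for all large $\lambda$ and all circuits $\Gamma$ of size $\lambda$.

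**Theorem 4.** *Assume a VGB obfuscator for all circuits exists, and let $\mathcal C$ be guardable and P-portable. In the model role, $f$ and $\neg f$ have DNFs of size $|f|^{O(1)}$ for every $f\in\mathcal C$. In the context role, every $\pi\in\mathcal C$ has a DNF of size $|\pi|^{O(1)}$.*

Conversely, once such DNFs have been compiled, they answer aligned queries for every interpretable partner. The characterizations of Sec. 4 thus persist, up to a one-time compilation.

## 6 Related Work

The closest work is [1], from which we take the aligned query and the two-class framework. Explanations under constraints are also studied in [3, 11, 14, 20]. The recent survey [2] observes that plausibility constraints appear to make counterfactuals hard. These works concern particular representations. We know of no earlier characterization that quantifies over all partners.

In knowledge compilation, conjunction has been classified for many named languages [12, 17]. Berkholz et al. [5] characterize the constraint languages that compile efficiently. The upper bounds in Theorems 1 and 2 are the standard term-by-term argument; our contribution is their converse. We do not use the statement in [1] that FBDDs are self-aligned. Its product construction is polynomial for trees, but satisfiability of a conjunction of two differently ordered diagrams is NP-hard (see [12]).

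Several tools are borrowed. Hiding one point is the usual certificate argument from query complexity, and our diagonalization follows Baker, Gill and Solovay [8]. Isolation is due to Valiant and Vazirani [19]. Impagliazzo et al. [15] embed satisfiability in the sensitive points of a property, in a manner related to Theorem 3. The maximum number of minimal contrastive reasons is the *block number* of [9]. Our tree construction for perceptrons follows the classical treatment of regular Boolean functions [18].

## 7 Conclusion

Many classes of models have easy contrastive explanations, but few keep them in every context. Among guardable classes, portability is equivalent to efficient conversion to DNF: for both labels in the case of models, and for the accepting label in the case of detectors. For any other such class, an efficient alignment algorithm must rely on more than the ability to explain its partner.

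## 8 Limitations and Future Work

Our partners are adversarial, so a non-portable class may still work well with particular detectors. In Theorems 3 and 4, the partner class is defined by a promise on its encodings. Proposition 1 needs no promise. VGB obfuscation is a strong assumption, and we do not know whether Theorem 4 follows from ETH alone.

Other queries have different answers. Consider the function that tests whether a tournament on $m\ge4$ vertices has a sink [10]. It is a disjoint union of $m$ subcubes, so aligned *counting* of completions reduces to $m+1$ subcube counts for the detector. However, each term of a DNF for its negation must fix an outgoing edge at every vertex. At least half of all tournaments have no sink, so $2^{m-1}$ terms are needed. Characterizing portability for counting remains open.

# Appendix

Appendix A develops the tools common to both roles. Appendix B proves the unconditional results, and Appendix C proves those of Sec. 5.

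We repeatedly use one counting fact. *The size of an intersection of a constant number of balls and subcubes is computable in polynomial time.* To see this, fix the features prescribed by the subcubes, and group the remaining features by the values that the centers take on them. Membership then depends only on the number of ones in each group, so the size is a polynomially long sum of products of binomial coefficients.

## A Tests and Covers

Fix an interpretable class $\mathcal C$ and a role. A *test* is a triple $\tau=(h,x,k)$ with $h\in\mathcal C$. In the context role, we also require $h(x)=1$. Define
$$T=\begin{cases}\{z:h(z)\neq h(x)\}&\text{in the model role},\\ h^{-1}(1)&\text{in the context role},\end{cases}\qquad G=T\cap B(x,k).$$
A *cover* of $\tau$ is a list of cells contained in $G$ whose union contains $G\setminus\{x\}$.

For $H\subseteq G\setminus\{x\}$, define the partner $g_H$ by
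$$g_H(z)=1\iff z\notin G\ \text{ or }\ z\in H.$$
In the model role, $g_H(x)=1$. In the context role, $g_H(x)=0$ and $h(x)=1$. In both roles, therefore, $x$ is in context, and the in-context counterfactuals within distance $k$ are exactly the points of $H$. Hence
$$\text{MCR for }h\text{ and }g_H\text{ at }(x,k)\text{ answers Yes}\iff H\neq\emptyset.\tag{1}$$

**Lemma 1.** *Let $Q=K\cap B(y,r)$ be a cell contained in $B(x,k)$. Let $D(Q)$ be the subcube through $y$ whose free features are those free features of $K$ on which $y$ and $x$ agree. If $z\in Q$ and $d(x,z)=k$, then*
$$z\in D(Q)\qquad\text{and}\qquad D(Q)\cap B(x,k)\subseteq Q.$$

*Proof.* Let $F$ be the set of free features of $D(Q)$. A point of $Q$ is obtained from $y$ by flipping $\alpha$ features in $F$ and $\beta$ other free features of $K$, where $\alpha+\beta\le r$. Its distance from $x$ is $d(x,y)+\alpha-\beta$.

The maximum of this distance is $d(x,y)+\min(r,|F|)$, and it is attained only when $\beta=0$. Since $Q\subseteq B(x,k)$, the point $z$ attains it. Thus $z\in D(Q)$ and $k\le d(x,y)+r$.

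Every $u\in D(Q)$ satisfies $d(x,u)=d(x,y)+d(y,u)$. So $d(x,u)\le k$ implies $d(y,u)\le r$, and hence $u\in Q$. ∎

**Lemma 2 (Antipodal covers).** *Let $\mathcal C$ be guardable and $h\in\mathcal C$. Let $b\in\{0,1\}$, with $b=1$ in the context role. One can compute $2(n+1)$ tests in polynomial time with the following property. Given covers of these tests with at most $q$ cells each, one can compute, in time polynomial in $n$ and $q$, at most $(n+1)q^2$ subcubes whose union is $h^{-1}(b)$.*

*Proof.* Put $h'=h^{1-b}$ in the model role, and $h'=h^1$ in the context role. Let $x=(0^n,1)$ and $x'=(1^n,1)$. For $j=0,\dots,n$, use the tests
$$(h',x,j+1)\qquad\text{and}\qquad(h',x',n-j+1).$$
They all have the same set $T$, and $(u,0)\in T$ exactly when $h(u)=b$.

In each cover, retain only the cells that reach the boundary of that test's ball. The formula for the maximum distance in Lemma 1 identifies these cells. For each $j$, and each pair $Q,Q'$ of retained cells from its two tests, output
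$$\{u:(u,0)\in D(Q)\cap D(Q')\}$$
if this set is nonempty. Here $D(Q)$ is taken with respect to $x$, and $D(Q')$ with respect to $x'$.

Suppose $u$ lies in this subcube. If $u$ has weight at most $j$, then
$$(u,0)\in D(Q)\cap B(x,j+1)\subseteq Q\subseteq T.$$
If $u$ has weight at least $j$, then
$$(u,0)\in D(Q')\cap B(x',n-j+1)\subseteq Q'\subseteq T.$$
In either case $h(u)=b$.

Conversely, let $h(u)=b$, and let $j$ be the weight of $u$. Then $(u,0)$ lies on the boundary of both balls for $j$. It belongs to a retained cell of each cover, and Lemma 1 places it in the corresponding intersection. ∎

**Lemma 3.** *Let $\mathcal C$ be P-portable. Given a test and a cell $Q$, one can do the following in polynomial time:*

*(i) decide whether $Q\subseteq G$;*

*(ii) decide whether $Q\cap G$ has zero, one, or more points, and find a point if there is one.*

*Proof.* Let $E=Q\cap B(x,k)$. For (i), check that $|E|=|Q|$, and use the explainer of $h$ to check that $Q\subseteq T$.

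By the counting fact, the indicators $\mathbf 1_E$ of all such sets form an interpretable class. P-portability therefore lets us decide whether $E\cap T=Q\cap G$ is nonempty:

- In the model role, ask MCR for model $h$ and context $\mathbf 1_E$ at $(x,n)$.
- In the context role, the set is nonempty if $x\in E$. Otherwise, ask MCR for model $\mathbf 1_E$ and context $h$ at $(x,n)$.

Fixing features one at a time now finds a point $z\in Q\cap G$. To detect a second point, test the $n$ sets $Q\cap\{u:u_i\ne z_i\}$, each of which is empty or a cell. ∎

## B Proofs of the Unconditional Results

### Proof of Proposition 1

Membership in NP is immediate, and the running example gives hardness. It remains to explain $\pi_\varphi$ on a cell $Q=K\cap B(y,r)$. Let $L$ be the set of inputs of weight $2m$.

If $Q$ is a singleton, evaluate $\pi_\varphi$. Otherwise, $Q$ contains $y$ and a neighbor of $y$. One of them lies outside $L$, so $1\in\pi_\varphi(Q)$.

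Since $L=B(0^{4m},2m)\cap B(1^{4m},2m)$, we can count $Q\cap L$. If it is empty, then $0\notin\pi_\varphi(Q)$. If it is a singleton, find its point by fixing features, and evaluate it.

Otherwise, we claim that $0\in\pi_\varphi(Q)$. Take distinct $z,z'\in Q\cap L$ with $d(y,z)\ge d(y,z')$. On some feature where they differ, $z'$ agrees with $y$. Because their weights are equal, they also differ on a feature where $z$ has the opposite value. Flipping both features in $z$ preserves its weight and does not increase its distance from $y$. So $Q\cap L$ contains two points at distance 2. Distinct points of the form $(a,\bar a,a,\bar a)$ are at distance at least 4, so one of the two is rejected. ∎

### Proof of Theorems 1 and 2

**Sufficiency.** In the model role, take a DNF for the label $1-f(x)$. For each term $K$ that meets $B(x,k)$, ask whether $1\in\pi(K\cap B(x,k))$. In the context role, take a DNF for $\pi$, and ask for each such term whether $1-f(x)\in f(K\cap B(x,k))$. The answer to MCR is *Yes* exactly when some call succeeds. This direction does not use guardability.

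**Necessity.** By Lemma 2, it suffices to prove the following.

**Lemma 4.** *If $\mathcal C$ is portable, a cover of every test can be computed in polynomial time.*

*Proof.* For a cell $Q$, define
$$e(Q)=\begin{cases}Q&\text{if }Q\subseteq G,\\ \{z\}&\text{if }Q\cap G=\{z\},\\ \emptyset&\text{otherwise}.\end{cases}$$
By Lemma 3, both $e(Q)$ and $g_\emptyset(Q)$ are computable in polynomial time. Moreover, for $z\in G\setminus\{x\}$,
$$z\notin e(Q)\implies g_{\{z\}}(Q)=g_\emptyset(Q).\tag{2}$$
This is clear if $z\notin Q$. If $z\in Q\setminus e(Q)$, then $Q$ contains a point outside $G$ and a point of $G$ other than $z$. Both sides of (2) then equal $\{0,1\}$.

Suppose that no polynomial-time algorithm computes covers. Enumerate the clocked polynomial-time oracle machines $R_1,R_2,\dots$. We build a partner class $\mathcal D$ and an explainer oracle in stages. The oracle gives a fixed default answer on non-members and on malformed queries.

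Before stage $i$, finitely many strings have been *decided*: each has been assigned a function or excluded from $\mathcal D$. Let $\nu_i(\tau)$ be an injective, polynomial-time encoding of $(i,\tau)$ as a partner string. Define an algorithm $A_i$ that, on a test $\tau$, runs $R_i$ on $h,x,k$ with partner $\nu_i(\tau)$. It answers oracle queries as follows:

- Queries about $\nu_i(\tau)$ are answered according to $g_\emptyset$.
- Queries about other decided strings are answered from a finite table.
- All remaining queries receive the default answer.

The algorithm outputs the nonempty cells $e(Q)$ arising from queries about $\nu_i(\tau)$. It runs in polynomial time, and every cell it outputs lies in $G$.

By assumption, $A_i$ fails to output a cover on infinitely many tests, since finitely many failures could be repaired with a table. Choose such a test with $\nu_i(\tau)$ undecided, and a point $z\in G\setminus\{x\}$ that is left uncovered.

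By (2), the run of $R_i$ is the same whether $\nu_i(\tau)$ encodes $g_\emptyset$ or $g_{\{z\}}$. By (1), the correct answers in these two cases differ. Assign to $\nu_i(\tau)$ a function for which $R_i$ is wrong, and exclude every other undecided string queried in this run. Later stages cannot change the run.

Let $\mathcal D$ consist of all assigned strings. Every $R_i$ fails for this partner class, contradicting portability. ∎

## C Proofs for Interpretable Partners

Throughout, $\mathcal C$ is P-portable in the role under consideration.

Define a partner class $\mathcal D^*$ of pairs $(\tau,\Gamma)$, where $\tau$ is a test and $\Gamma$ is a circuit. The pair belongs to $\mathcal D^*$ if there is a set $H\subseteq G\setminus\{x\}$ with $|H|\le1$ such that, for every description of a cell $Q\subseteq G$,
$$\Gamma(Q)=1\iff Q\cap H\ne\emptyset.$$
Singleton cells determine $H$, and the pair encodes $g_H$.

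The class $\mathcal D^*$ is interpretable by Lemma 3:

- $1\in g_H(Q)$ exactly when $Q\not\subseteq G$ or $\Gamma(Q)=1$.
- $0\in g_H(Q)$ exactly when $Q\cap G$ has at least two points, or has a single point $z$ with $\Gamma(\{z\})=0$.

By P-portability and (1), a polynomial-time algorithm $\mathsf{Alg}$ decides whether $H\ne\emptyset$, given $(\tau,\Gamma)\in\mathcal D^*$. We clock $\mathsf{Alg}$ so that it runs in polynomial time on all strings.

**Lemma 5.** *Assume ETH. Suppose each test in some family has a set $P\subseteq G\setminus\{x\}$, and one polynomial-time algorithm lists $Q\cap P$ when given the test and a cell $Q\subseteq G$. Then $|P|\le|h|^{O(1)}$ on this family.*

*Proof.* For a circuit $\Phi$, let $\Gamma_\Phi$ accept a cell if some listed point satisfies $\Phi$. Whenever at most one point of $P$ satisfies $\Phi$, we have $(\tau,\Gamma_\Phi)\in\mathcal D^*$. In that case, $\mathsf{Alg}$ tells us whether such a point exists.

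Fix a test with $|P|\ge8$, and put $m=\lfloor\log_2|P|\rfloor-2\le n$. Given a 3-CNF $\varphi$ on $m$ variables, choose a uniformly random affine map $a:\mathbb F_2^n\to\mathbb F_2^m$, and let
$$W=\{z\in P:\varphi(a(z))=1\}.$$
Suppose $\varphi$ has a satisfying assignment. The number of its preimages in $P$ is a sum of pairwise independent indicators with total mean at least 4. By Chebyshev's inequality, $W\neq\emptyset$ with probability at least $3/4$.

The isolation lemma [19] provides a distribution on systems $\Lambda$ of $O(n)$ affine equations with the following property: for any nonempty $W\subseteq\mathbb F_2^n$, exactly one point of $W$ satisfies $\Lambda$ with probability $\Omega(1/n)$. Sample $\Lambda$. For $j=1,\dots,m$, run $\mathsf{Alg}$ with
$$\Phi_j(z)=\varphi(a(z))\wedge\Lambda(z)\wedge[a(z)_j=1].$$
Accept if the string of $m$ answers satisfies $\varphi$.

An unsatisfiable formula is never accepted. If a point $z^*\in W$ is isolated, all calls are made on members of $\mathcal D^*$, and their answers spell out $a(z^*)$. So a satisfiable formula is accepted with probability $\Omega(1/n)$.

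There are $2^{O(m^3)}$ formulas, viewed as sets of clauses. By a union bound, some fixed choice of $O(nm^3)$ trials succeeds on all of them. Hardwiring these trials and the test gives a circuit of size at most $|h|^c$ for 3-SAT on $m$ variables, where $c$ does not depend on the test.

If $|P|$ were not polynomially bounded, $m/\log|h|$ would be unbounded. These circuits would then have size $2^{o(m)}$ for infinitely many $m$, contradicting ETH. ∎

### Proof of Theorem 3

**(a)** For a test $(f,x,k)$, let $P$ consist of the points $z\in T$ at distance $k$ from $x$ such that every neighbor of $z$ closer to $x$ lies outside $T$. Flipping a subset-minimal contrastive reason of size $k$ gives a point of $P$.

Let $Q\subseteq G$ have center $y$, and suppose $z\in Q\cap P$. By Lemma 1, $z\in D(Q)$. If $z\neq y$, they differ on a free feature of $D(Q)$, on which $y$ agrees with $x$. Flipping this feature in $z$ gives a neighbor closer to $x$ that lies in
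$$D(Q)\cap B(x,k)\subseteq Q\subseteq T.$$
This contradicts $z\in P$. Hence $Q\cap P\subseteq\{y\}$, and $n+1$ further evaluations of $f$ suffice to list it. Apply Lemma 5 and sum over $k$.

**(b)** Decision trees give DNFs for both labels, so (3) implies (1). We already know that (1) implies (2).

Assume (2), and let $h\in\mathcal C$ be non-constant. By complementing and renaming features in our notation, assume that its weights satisfy $w_1\ge\dots\ge w_n\ge0$. Then $h(0^n)=0$. Identify inputs with subsets of $\{1,\dots,n\}$, and let $\mu$ be the number of minimal sets accepted by $h$.

We first show that $\mu\le|h|^{O(1)}$. In the model role, this is part (a) at $x=0^n$.

In the context role, use the tests $(h^1,x,k+1)$ with $x=(0^n,1)$. Let $P$ consist of the points $(z,0)\in T$ at distance $k+1$ from $x$ such that flipping any of the first $n$ features toward $x$ leaves $T$. These correspond to the minimal accepted sets of size $k$. The argument of part (a), applied to the first $n$ features, shows that a point of $Q\cap P$ agrees with the center of $Q$ on all of them. There is again only one candidate to check, so Lemma 5 applies.

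Now build the decision tree that reads features $1,2,\dots$ in order and stops as soon as $h$ is constant. Consider an internal node at depth $j$, and let $U\subseteq\{1,\dots,j\}$ be the set of ones read so far. Then $U$ is rejected, while $U\cup\{j+1,\dots,n\}$ is accepted.

Add $j+1,j+2,\dots$ to $U$ until reaching an accepted set $M$. The last feature added has the smallest weight in $M$, so $M$ is minimal. The pair $(j,M)$ determines the node, since $U=M\cap\{1,\dots,j\}$. The tree therefore has at most $n\mu$ internal nodes, and it is built in polynomial time. This proves (3). ∎

### Proof of Theorem 4

By Lemma 2, it suffices to show that all tests have covers of polynomial size. Suppose otherwise. Choose tests $\tau_i=(h_i,x_i,k_i)$, with $|h_i|$ strictly increasing, whose covers all have more than $|h_i|^i$ cells.

For such a test and $z\in G\setminus\{x\}$, define
$$\Gamma_z(Q)=1\iff Q\text{ is a cell with }z\in Q\subseteq G.$$
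Let $\Gamma_\emptyset$ be identically zero. By Lemma 3, all these functions have circuits of a common padded size $\lambda_i=p(|h_i|)$, for a fixed increasing polynomial $p$.

Obfuscation preserves functionality. Thus $(\tau_i,\mathcal O(\Gamma_z))$ and $(\tau_i,\mathcal O(\Gamma_\emptyset))$ belong to $\mathcal D^*$, with hidden sets $\{z\}$ and $\emptyset$, respectively. Let $A$ be the polynomial-size circuit family that, for size $\lambda_i$, runs $\mathsf{Alg}$ with $\tau_i$ hardwired. It always accepts $\mathcal O(\Gamma_z)$ and always rejects $\mathcal O(\Gamma_\emptyset)$.

For large $i$, the simulator $S$ therefore accepts with probability at least $2/3$ on oracle $\Gamma_z$, and at most $1/3$ on oracle $\Gamma_\emptyset$. With the same random coins, these two runs coincide until $S$ queries a cell accepted by $\Gamma_z$. Consequently, for each $z$, a run on $\Gamma_\emptyset$ queries a cell $Q$ with $z\in Q\subseteq G$ with probability at least $1/3$.

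Perform $2(n+1)$ independent runs on $\Gamma_\emptyset$, and keep the queried cells that lie in $G$. Each $z$ remains uncovered with probability at most $(4/9)^{n+1}<2^{-n}$. By a union bound, some choice of runs gives a cover of $\tau_i$. Its size is bounded by a fixed polynomial in $|h_i|$, which is a contradiction for large $i$. ∎
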